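\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Qq}{\mathcal{Q}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\kl}{\operatorname{kl}}

\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{hyp}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title[A complexity dichotomy for finite-state MFG]{A complexity dichotomy for monotone finite-state mean-field games with edgewise switching costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Here, we ask when a monotone finite-state mean-field game (MFG) can be solved to high accuracy at a cost almost linear in its size. We consider games on weighted directed graphs whose switching costs come from one convex, piecewise analytic Hamiltonian, $H$. The horizon is fixed and the couplings are bounded. Their local part may be arbitrarily steep, and their non-local part is Lipschitz but need not be potential. If $H$ is strongly convex on bounded sets, we compute the equilibrium distribution of the implicit monotone scheme in time almost linear in the size of the space-time graph and polylogarithmic in the accuracy. For every other non-affine $H$, we show that the scheme and the continuous-time game are at least as hard as general linear programming. This second case contains the quadratic cost of the paradigm-shift model. We also show that, under a curvature condition and a CFL condition, the Newton systems of MFGs with local, possibly non-separable, interactions reduce to directed Laplacian systems, at a cost that does not otherwise depend on the horizon, the viscosity, or the density.
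\end{abstract}

\maketitle

\section{Introduction}

Mean-field games (MFGs) \cite{HMC,LL} describe equilibria in large populations of competing players. If the players choose among finitely many states \cite{GMS}, an equilibrium solves a system of ordinary differential equations, half of them with initial data and half with terminal data. Building on \cite{AFG}, Gomes and Sa\'ude \cite{GS} proposed to solve monotone systems of this type by a contracting flow. They sought a method that inverts no large matrix and whose cost is linear in the number of states, but they did not estimate the number of iterations. Here, we study whether the \emph{total} cost can be essentially linear. The answer depends on the Hamiltonian, and we give it for a large class of Hamiltonians.

We consider players that move on a directed graph with vertices $I_d=\{1,\dots,d\}$ and edges $E$. The size of the game is $m=d+|E|$. The edges have weights $a_{ij}>0$, and we set $a_{ij}=0$ outside $E$. Let $\Ss^d$ be the probability simplex. Given a convex, non-decreasing function, $H:\Rr\to\Rr$, with derivative $\rho=H'$, the value function, $u:[0,T]\to\Rr^d$, and the distribution, $\theta:[0,T]\to\Ss^d$, solve
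\begin{equation}\label{mfg}
\begin{cases}
-u^i_t=f_i(\theta^i)+\psi_i(\theta)-\sum_j a_{ij}H(u^i-u^j),\\
\theta^i_t=\sum_j a_{ji}\theta^j\rho(u^j-u^i)-\sum_j a_{ij}\theta^i\rho(u^i-u^j),\\
\theta(0)=\theta_0,\qquad u^i(T)=g_i(\theta^i(T)).
\end{cases}
\end{equation}
The local couplings, $f_i$ and $g_i$, are bounded and non-decreasing. We allow them to be steep or even discontinuous, since this is how capacity constraints and planning targets enter \eqref{mfg}. The non-local coupling, $\psi$, is bounded, Lipschitz, and monotone.

Several approaches to monotone problems are available. The first relies on flows and first-order iterations. A convergent flow that preserves positivity was constructed in \cite{YYZ}. For Lipschitz couplings, iteration bounds that are polynomial in the inverse accuracy were proved in \cite{ABS,BEVZ,GBDMO}, and \cite{GBDMO} also gives a geometric rate, which depends on the game, for equilibria with full support. A second approach, for potential games, uses duality and accommodates constraints \cite{BLP,RHCK}. To our knowledge, neither approach gives an almost-linear bound that is polylogarithmic in both the accuracy and the steepness of the couplings. A third approach is Newton's method \cite{ACD,AP,LS}, where each step requires the solution of a large forward-backward linear system.

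Our main result, Theorem \ref{T1}, is a dichotomy for piecewise analytic, non-affine $H$. We fix $T$ and the bounds on the couplings and assume that $\sum_j a_{ij}\le 1$.
\begin{itemize}
\item If $H$ is strongly convex on bounded sets, the distribution that solves the scheme of \cite{GS} with $N$ time steps can be computed with error $\eps$ in $(mN)^{1+o(1)}\log^{O(1)}(1/\eps)$ operations.
\item Otherwise, general linear programming, at polynomial accuracy, reduces in linear time to the solution of this scheme, for any $N$, and to the solution of \eqref{mfg} itself.
\end{itemize}
Thus, unless sparse linear programs can be solved in almost-linear time, local strong convexity is necessary and sufficient for almost-linear complexity in this class. This condition is the edgewise form of the concavity hypothesis in \cite[Assumption 2]{GS}. The quadratic Hamiltonian used in the examples of \cite{GS} does not satisfy it.

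The quantity behind the dichotomy is $\rho'/\rho$, the relative response of a switching rate to an incentive. If it is bounded above and below, the game is well conditioned relative to a network flow problem. If not, some edges can be made far more rigid than others, and the rigid edges multiply a vector of populations by an arbitrary non-negative matrix.

The constants in Theorem \ref{T1} deteriorate for long horizons and for large rates, which occur in the discretization of continuous-state MFGs. For such problems, we prove a complementary result on Newton's method, Theorem \ref{T2}. We linearize a game with local interactions at a point that satisfies the Kolmogorov equation. Under a curvature condition and a CFL condition, the resulting system reduces to logarithmically many Laplacian systems on two copies of the space-time graph. Each of these can be solved in nearly-linear time \cite{CKK}.

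We use several earlier ideas. Our algorithm is the mirror-prox method \cite{N}, analyzed through relative Lipschitz continuity \cite{CST}. Its steps call the minimum-cost flow algorithms of \cite{CKL,vdB}, and flow solvers play a similar role for multi-commodity flows in \cite{CGS}. The closest positive result that we know is the treatment in \cite{CKL} of convex costs that are separable over arcs. The cost of an MFG is not of this form, because it couples each flux to the population from which it originates. The observation that prescribed relations between flows turn a network problem into a general linear program goes back to \cite{I}, see also \cite{DKZ}. Our task is to produce such relations from an arbitrary degenerate $H$. Finally, the change of variables behind Theorem \ref{T2} is a discrete, linearized relative of the Hopf--Cole variables, whose order structure was used for quadratic MFGs in \cite{G}.

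The paper is organized as follows. Section \ref{S2} contains the assumptions and the main theorem. We construct the algorithm in Section \ref{S3} and the reduction in Section \ref{S4}. Section \ref{S5} concerns Newton systems, and Section \ref{S6} collects our conclusions.

\section{Framework and main assumptions}\label{S2}

\subsection{The setting and its discretization}

In the game behind \eqref{mfg}, a player who switches from $i$ to $j$ at rate $a_{ij}r$ pays $a_{ij}H^*(r)$ per unit time, where $H^*$ is the Legendre transform of $H$. The optimal choice is $r=\rho(u^i-u^j)$.

Let $\tau=T/N$. Up to the labeling of the last step, the monotone discretization in \cite{GS} is
\begin{equation}\label{scheme}
\begin{cases}
\dfrac{u^i_n-u^i_{n+1}}{\tau}=f_i(\theta^i_n)+\psi_i(\theta_n)-\sum_j a_{ij}H(u^i_n-u^j_n),\\[2mm]
\dfrac{\theta^i_n-\theta^i_{n-1}}{\tau}=\sum_j a_{ji}\theta^j_n\rho(u^j_n-u^i_n)-\sum_j a_{ij}\theta^i_n\rho(u^i_n-u^j_n)
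\end{cases}
\end{equation}
for $1\le n\le N$, with $\theta_0\in\Ss^d$ given and $u^i_{N+1}=g_i(\theta^i_N)$. In \cite{GS}, the functions $g_i$ are constant.

\subsection{Main assumptions}

\begin{hyp}\label{A1}
The function $H$ is $C^1$, and $\rho=H'$ is non-negative, non-decreasing, and not constant. Moreover, $\rho$ is piecewise analytic; that is, on each side of any point $s$, and close to $s$, it agrees with a function that is analytic at $s$.
\end{hyp}

We call $H$ \emph{non-degenerate} if all one-sided derivatives of $\rho$ are positive, and \emph{degenerate} otherwise. Thus, $H$ is non-degenerate exactly when it is strongly convex on bounded sets. In that case, $\rho$ is strictly increasing, and both $\rho$ and $\rho'$ lie between positive constants on every bounded interval.

\begin{hyp}\label{A2}
We have $\sum_j a_{ij}\le1$ for all $i$. For a constant $B$, we have $f_i=\partial F_i$ and $g_i=\partial G_i$, where $F_i,G_i:\Rr\to\Rr$ are convex and $B$-Lipschitz. For $\theta,\tilde\theta\in\Ss^d$,
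\[
\|\psi(\theta)\|_\infty\le B,\quad
\|\psi(\theta)-\psi(\tilde\theta)\|_\infty\le B\|\theta-\tilde\theta\|_1,\quad
(\psi(\theta)-\psi(\tilde\theta))\cdot(\theta-\tilde\theta)\ge0.
\]
\end{hyp}

If $f_i$ or $g_i$ is multivalued, we read \eqref{scheme} as an inclusion. We do not require strict monotonicity, a potential for $\psi$, or positivity of $\theta_0$.

We count operations on real numbers. Arithmetic operations, comparisons, integer parts, logarithms, and evaluations of $H$, $\rho$, $F_i$, $G_i$, and (in the non-degenerate case) $\rho^{-1}$ have unit cost. We assume that an evaluation of $\psi$ costs $O(m)$.

By a \emph{linear program}, we mean a matrix $\mathbf A\in[-1,1]^{k\times p}$ and a vector $\mathbf b\in\Rr^k$ such that $\mathbf Az\le\mathbf b$ for some $z\in[0,1]^p$. Its size, $n_0$, is $k+p$ plus the number of non-zero entries of $\mathbf A$. An \emph{$\eps$-solution} is a point $z\in[0,1]^p$ with $\mathbf Az\le\mathbf b+\eps\one$. By scaling and bisection on the objective, this problem with $\eps=n_0^{-O(1)}$ captures linear programming with polynomially bounded data, solutions, and inverse accuracy. We know of no almost-linear algorithm for it, even for systems of linear equations.

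\begin{teo}\label{T1}
Suppose that Assumption \ref{A1} holds, and let $0<\eps<1/2$.
\begin{enumerate}
\item[(i)] Let $H$ be non-degenerate. Under Assumption \ref{A2}, all solutions of \eqref{scheme} have the same distribution, $\theta$. A deterministic algorithm computes $\tilde\theta_1,\dots,\tilde\theta_N\in\Ss^d$ with $\max_n\|\tilde\theta_n-\theta_n\|_1\le\eps$ in
\[
C\,(mN)^{1+o(1)}\log^{O(1)}(1/\eps)
\]
operations, where $C$ depends only on $H$, $B$, and $T$.
\item[(ii)] Let $H$ be degenerate. There are constants $B$ and $C$, depending only on $H$, with the following property. From a linear program of size $n_0$, we can construct in $O(n_0)$ operations a number $\zeta\ge(\eps/n_0)^C$ and an MFG that satisfies Assumption \ref{A2}, with $m=O(n_0)$, $T=1$, $\psi=0$, constant $f_i$, and $\zeta^{-1}$-Lipschitz $g_i$. Let $\bar\theta=\int_0^1\theta\,dt$ for any solution of \eqref{mfg}, or $\bar\theta=\tau\sum_{n=1}^N\theta_n$ for any solution of \eqref{scheme} with any $N$. Then, any vector within $\ell^1$-distance $\zeta$ of $\bar\theta$ yields an $\eps$-solution of the linear program in $O(n_0)$ operations.
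\end{enumerate}
\end{teo}

\begin{rem}
In the planning problem, the terminal condition is replaced by $\theta_N=\hat\theta$. A solution with $\|u_{N+1}\|_\infty\le B$ solves \eqref{scheme} with $G_i(x)=B|x-\hat\theta^i|$. Hence, part (i) covers planning problems with bounded multipliers and, in the same way, capacity constraints with bounded multipliers.
\end{rem}

\subsection{Solutions and fluxes}

Set $M=2B+2T(2B+|H(0)|)$.

\begin{pro}\label{P1}
Under Assumptions \ref{A1}--\ref{A2}, \eqref{scheme} has a solution, and every solution satisfies $|u^i_n-u^j_n|\le M$.
\end{pro}

\begin{proof}
Let $\Lambda(u)^i=u^i+\tau\sum_j a_{ij}H(u^i-u^j)$. Examining the largest and the smallest entries of $u-\tilde u$, we obtain $\|u-\tilde u\|_\infty\le\|\Lambda(u)-\Lambda(\tilde u)\|_\infty$. By invariance of domain, $\Lambda$ is a homeomorphism of $\Rr^d$. The first equation in \eqref{scheme} reads $\Lambda(u_n)=u_{n+1}+\tau p_n$, with $p_n\in f(\theta_n)+\psi(\theta_n)$. Hence, $\|u_n\|_\infty\le\|u_{n+1}\|_\infty+\tau(2B+|H(0)|)$, which gives the bound.

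Given $p_1,\dots,p_N\in[-2B,2B]^d$ and $u_{N+1}\in[-B,B]^d$, the first equation determines $u$. The second then determines $\theta_n\in\Ss^d$, because each step applies the resolvent of a Markov generator. Both depend continuously on the given vectors. Kakutani's theorem, applied to the map that returns $f(\theta_n)+\psi(\theta_n)$ and $g(\theta_N)$, gives a solution.
\end{proof}

We say that $x=(\theta^i_n,w^{ij}_n)$, where $1\le n\le N$, $i\in I_d$, and $(i,j)\in E$, is \emph{admissible} if $x\ge0$ and
\begin{equation}\label{cons}
\theta^i_n-\theta^i_{n-1}=\tau\sum_j a_{ji}w^{ji}_n-\tau\sum_j a_{ij}w^{ij}_n.
\end{equation}
In this case, $\theta_n\in\Ss^d$. For any $v_1,\dots,v_{N+1}\in\Rr^d$, summation by parts gives
\begin{equation}\label{parts}
\theta_N\cdot v_{N+1}-\theta_0\cdot v_1=\sum_n\theta_n\cdot(v_{n+1}-v_n)-\tau\sum_{n,i,j}a_{ij}w^{ij}_n(v^i_n-v^j_n).
\end{equation}
For numbers $\theta,w\ge0$ and $|s|\le M+1$, we define
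\[
\ell(\theta,w)=\max_{|s'|\le M+1}\big(ws'-\theta H(s')\big),\qquad
\phi(\theta,w;s)=\ell(\theta,w)+\theta H(s)-ws.
\]
The truncated switching cost, $\ell$, is convex and Lipschitz. Moreover, $\phi\ge0$, with equality if $w=\theta\rho(s)$. We set
\[
\Ee(x)=\tau\sum_{n,i,j}a_{ij}\ell(\theta^i_n,w^{ij}_n),\qquad
\Ff(x)=\tau\sum_{n,i}F_i(\theta^i_n)+\sum_iG_i(\theta^i_N).
\]
We denote a generic coordinate of $x$ by $x_k$. It has the weight $\omega_k=\tau$ if $x_k=\theta^i_n$, and $\omega_k=\tau a_{ij}$ if $x_k=w^{ij}_n$. Finally, we write $\langle x,y\rangle=\sum_k\omega_kx_ky_k$ and $\Psi(x)=(\psi_i(\theta_n),0)$.

\begin{pro}\label{P2}
Suppose that Assumptions \ref{A1}--\ref{A2} hold. Let $(u,\theta^*)$ solve \eqref{scheme}, and set $s^{ij}_n=u^i_n-u^j_n$, $w^{*ij}_n=\theta^{*i}_n\rho(s^{ij}_n)$, and $x^*=(\theta^*,w^*)$. Then, for every admissible $x$,
\[
\Gamma(x):=(\Ee+\Ff)(x)-(\Ee+\Ff)(x^*)+\langle\Psi(x^*),x-x^*\rangle
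\ge\tau\sum_{n,i,j}a_{ij}\phi(\theta^i_n,w^{ij}_n;s^{ij}_n).
\]
In particular, if $\psi=0$, $x^*$ minimizes $\Ee+\Ff$.
\end{pro}

\begin{proof}
With $p_n$ as in the previous proof, \eqref{parts} for $v=u$ gives
\[
\Ee(x)+\tau\sum_np_n\cdot\theta_n+u_{N+1}\cdot\theta_N=\theta_0\cdot u_1+\tau\sum_{n,i,j}a_{ij}\phi(\theta^i_n,w^{ij}_n;s^{ij}_n).
\]
The last sum vanishes at $x^*$. We subtract the identity at $x^*$ from the one at $x$ and use the subgradient inequalities for $F_i$ and $G_i$.
\end{proof}

\begin{rem}\label{R2}
Suppose that $\psi=0$, the $f_i$ are constant, and the $g_i$ are Lipschitz. Then, \eqref{mfg} has a solution, by Brouwer's theorem applied to $\theta(T)$. The maximum principle gives $|u^i-u^j|\le M$. Proposition \ref{P2} holds with the same proof, with $\tau\sum_n$ replaced by $\int_0^Tdt$ and difference quotients by derivatives.
\end{rem}

\subsection{A case study -- quadratic and entropic switching costs}

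In the paradigm-shift model of \cite{BD,GS}, the switching cost is $r^2/2$ and $\rho(s)=s^+$. This Hamiltonian is degenerate. It remains so if we add a constant rate of spontaneous switching, or if we confine the rate to a compact interval. In contrast, the entropic cost $r\log r-r$ gives $\rho(s)=e^s$, which is non-degenerate. So are the logit rate, $(1+e^{-s})^{-1}$, and the smoothed quadratic rate, $(s+\sqrt{1+s^2})/2$. Smoothness and strict convexity do not suffice, since $\rho(s)=e^{s^3}$ falls under part (ii) of Theorem \ref{T1}.

\section{Non-degenerate problems}\label{S3}

In this section, Assumptions \ref{A1}--\ref{A2} hold and $H$ is non-degenerate. The positive constants $c$ and $C$ depend only on $H$, $B$, and $T$. We fix $x^*$ as in Proposition \ref{P2}. First, we show that $\Gamma$ controls a distance to $x^*$ that is a sum over coordinates. Then, we build an iteration that contracts toward $x^*$. Finally, we reduce its steps to minimum-cost flows.

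\subsection{A growth estimate}

For $p,q\ge0$, let $\chi(p,q)=(p-q)^2/(p+q)$, with $\chi(0,0)=0$. We have
\begin{equation}\label{chivar}
\chi(p,q)=p+q-4\min_{0\le\sigma\le1}\big(p\sigma^2+q(1-\sigma)^2\big).
\end{equation}
Because $\chi(p,q)$ lies between $(\sqrt p-\sqrt q)^2$ and twice this quantity,
\begin{equation}\label{tri}
\chi(p,q)\le4\chi(p,r)+4\chi(r,q).
\end{equation}
For vectors, we write $\chi(x,y)=\sum_k\omega_k\chi(x_k,y_k)$. The second step in the next proof is analogous to the chain inequalities for the Hellinger distance, see \cite{J}.

\begin{pro}\label{P3}
For every admissible $x$, we have $\Gamma(x)\ge c\,\chi(x,x^*)$.
\end{pro}

\begin{proof}
First, let $|s|\le M$ and $v=\theta\rho(s)$. Since $\rho$ is locally Lipschitz and $\rho(s)\ge c$, there is $C_0\ge1$ such that, for $|t|\le1$,
\[
\phi(\theta,w;s)\ge wt-\theta\big(H(s+t)-H(s)\big)\ge t(w-v)-C_0vt^2.
\]
The choice $t=(w-v)/(2C_0(w+v))$ gives $\phi\ge\chi(w,v)/(4C_0)$. Therefore, Proposition \ref{P2} yields $\Gamma(x)\ge c\mathcal R$, where
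\[
\mathcal R=\tau\sum_{n,i,j}a_{ij}\chi(w^{ij}_n,v^{ij}_n),\qquad v^{ij}_n=\theta^i_n\rho(s^{ij}_n).
\]

Second, we bound $e_n=\sum_i\chi(\theta^i_n,\theta^{*i}_n)$. Fix $n$, and let $\sigma_i$ be a minimizer in \eqref{chivar} for the pair $(\theta^i_n,\theta^{*i}_n)$. We use the same $\sigma_i$ as a competitor at time $n-1$. By \eqref{cons},
\[
e_n-e_{n-1}\le4\tau\sum_{i,j}a_{ij}\Big[w^{ij}_n(\sigma_i^2-\sigma_j^2)+w^{*ij}_n\big((1-\sigma_i)^2-(1-\sigma_j)^2\big)\Big].
\]
Consider one edge, omit the indices on $w$, $w^*$, and $v$, and let $t=|\sigma_i-\sigma_j|\le1$. The pair $(v,w^*)$ is a multiple of $(\theta^i_n,\theta^{*i}_n)$. Thus, $\sigma_i$ minimizes $v\sigma^2+w^*(1-\sigma)^2$ on $\Rr$, and the bracket equals
\[
(w-v)(\sigma_i^2-\sigma_j^2)-(v+w^*)t^2.
\]
Since $2v\ge w+v-|w-v|$ and $t^2\le t$, this expression is at most
\[
\tfrac52|w-v|\,t-\tfrac12(w+v)t^2\le\tfrac{25}{8}\chi(w,v).
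\]
Because $e_0=0$, we conclude that $e_n\le13\mathcal R$ for all $n$.

Finally, \eqref{tri} gives $\chi(w,w^*)\le4\chi(w,v)+4\rho(M)\chi(\theta^i_n,\theta^{*i}_n)$. Summing and using $\sum_ja_{ij}\le1$, we obtain $\chi(x,x^*)\le C\mathcal R$.
\end{proof}

\subsection{Monotone iteration}

Let $X$ be the set of admissible $x$ with $w\le\rho(M+1)$. It contains $x^*$ and the point $x^0=(\theta_0,0)$, at which no player moves. Set
\[
\delta=c_1\Big(\frac{\eps}{mN}\Big)^3,
\]
where $c_1$ is a small constant. With $\kl(p,q)=p\log(p/q)-p+q$, we define
\[
D(y,x)=\sum_k\omega_k\kl(y_k+\delta,x_k+\delta),\qquad
\chi_\delta(y,x)=\chi(y+\delta\one,x+\delta\one).
\]
Clearly, $\chi_\delta\le\chi$. Taylor's formula gives $\kl(p,q)\ge\chi(p,q)/2$. Moreover,
\[
\kl(p,q)\le(p-q)\log(p/q)\le(2+|\log(p/q)|)\,\chi(p,q).
\]
Since $\sum_k\omega_k\le2Td$, these bounds and the Cauchy--Schwarz inequality give, on $X$,
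\begin{equation}\label{equiv}
\tfrac12\chi_\delta\le D\le C\log(1/\delta)\,\chi_\delta,\qquad
\sum_k\omega_k|y_k-x_k|\le C\sqrt{d\,D(y,x)}.
\end{equation}

Let $\Ee_\delta(x)=\Ee(x+\delta\one)$. This function is convex and $C^1$ on $X$, and $|\Ee_\delta-\Ee|\le Cd\delta$. We consider the monotone operator
\[
A=\nabla\Ee_\delta+\Psi,
\]
where the gradient is taken with respect to $\langle\cdot,\cdot\rangle$. The coordinates of $A$ are bounded by $C$, and $A(x)$ is computed in $O(mN)$ operations.

\begin{pro}\label{P4}
There is a constant $C_1\ge1$ such that, for $x,y,z\in X$,
\[
\langle A(y)-A(x),y-z\rangle\le C_1\big(D(y,x)+D(z,y)\big).
\]
\end{pro}

\begin{proof}
For $\theta>0$, we have $\ell(\theta,w)=\theta\ell_1(r)$, where $r=w/\theta$ and $\ell_1=\ell(1,\cdot)$. The derivative of $\ell_1$ is $\rho^{-1}$ on $[\rho(-M-1),\rho(M+1)]$ and is constant on each side of this interval. By non-degeneracy, $r\ell_1''(r)$ and $r^2\ell_1''(r)$ are bounded. Hence, along a segment in the positive quadrant, the second derivative of $\ell$ is, almost everywhere,
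\[
\ell_1''(r)\frac{(\dot w-r\dot\theta)^2}{\theta}
\le2\ell_1''(r)\Big(r\frac{\dot w^2}{w}+r^2\frac{\dot\theta^2}{\theta}\Big)
\le C\Big(\frac{\dot w^2}{w}+\frac{\dot\theta^2}{\theta}\Big).
\]
Consequently, $D_\Ee(y,x)=\Ee_\delta(y)-\Ee_\delta(x)-\langle\nabla\Ee_\delta(x),y-x\rangle$ satisfies $0\le D_\Ee\le CD$. The estimate for $\nabla\Ee_\delta$ now follows from
\[
\langle\nabla\Ee_\delta(y)-\nabla\Ee_\delta(x),y-z\rangle=D_\Ee(y,x)+D_\Ee(z,y)-D_\Ee(z,x).
\]
The estimate for $\Psi$ follows from Assumption \ref{A2} and the inequality
\[
\|\theta-\tilde\theta\|_1^2\le(2+2d\delta)\sum_i\chi(\theta^i+\delta,\tilde\theta^i+\delta),\qquad\theta,\tilde\theta\in\Ss^d.\qedhere
\]
\end{proof}

We fix the step size $\upsilon=1/(2C_1)$. For $x,x'\in X$, let $P(x,x')$ be any point of $X$ that minimizes
\begin{equation}\label{prox}
\Phi(y)=\upsilon\big(\langle A(x'),y\rangle+\Ff(y)\big)+D(y,x)
\end{equation}
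up to an error of $\delta^4$. One iteration maps $x$ to $z$, where
\begin{equation}\label{iter}
y=P(x,x),\qquad z=P(x,y).
\end{equation}
The iterates are non-negative and satisfy \eqref{cons} exactly.

\begin{pro}\label{P5}
The iteration \eqref{iter} satisfies
\[
D(x^*,z)\le\Big(1-\frac{c}{\log(1/\delta)}\Big)D(x^*,x)+Cd\delta.
\]
\end{pro}

\begin{proof}
The exact minimizer, $\hat y$, of \eqref{prox} satisfies $\Phi(\hat y)+D(q,\hat y)\le\Phi(q)$ for all $q\in X$. Hence, $y'=P(x,x')$ has $D(y',\hat y)\le\delta^4$. The derivative of $D(q,\cdot)$ in the coordinate $k$ is at most $C\omega_k/\delta$ in absolute value. Thus, by \eqref{equiv},
\[
\Phi(y')+D(q,y')\le\Phi(q)+Cd\delta.
\]
We apply this inequality to $y$ with $q=z$ and to $z$ with $q=x^*$. Adding the results gives
\begin{align*}
&\upsilon\big(\langle A(y),y-x^*\rangle+\Ff(y)-\Ff(x^*)\big)+D(y,x)+D(z,y)\\
&\qquad\le D(x^*,x)-D(x^*,z)+\upsilon\langle A(y)-A(x),y-z\rangle+Cd\delta.
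\end{align*}
By the convexity of $\Ee_\delta$ and the monotonicity of $\Psi$, the first parenthesis is at least $\Gamma(y)-Cd\delta$. Therefore, Propositions \ref{P3} and \ref{P4} yield
\[
c\,\chi_\delta(y,x^*)+\tfrac12D(y,x)\le D(x^*,x)-D(x^*,z)+Cd\delta.
\]
By \eqref{tri} and \eqref{equiv}, the left-hand side is at least $cD(x^*,x)/\log(1/\delta)$.
\end{proof}

\subsection{Numerical algorithm}

We use the following result from \cite{vdB}, which derandomizes \cite{CKL}. Consider a minimum-cost flow problem with $K$ arcs whose demands, capacities, and costs are integers bounded by $U$ in absolute value. Then, an integral optimal flow can be computed deterministically in time $K^{1+o(1)}\log^2U$. We pass from convex to linear costs by piecewise linear approximation, a classical device for which we refer to \cite{HS}.

\begin{pro}\label{P6}
We can compute $P(x,x')$ by solving $O(\log(1/\delta))$ minimum-cost flow problems, each with $O(mN\log(1/\delta))$ arcs and integer data bounded by $\delta^{-O(1)}$. The remaining work is linear in the total size of these problems.
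\end{pro}

\begin{proof}
Consider the network whose nodes are the pairs $(n,i)$ and a sink, with supply $\theta^i_0$ at $(1,i)$. A time arc carries $\theta^i_n\in[0,1]$ from $(n,i)$ to $(n+1,i)$, or to the sink if $n=N$. A switching arc carries $\tau a_{ij}w^{ij}_n$ from $(n,i)$ to $(n,j)$. By \eqref{cons}, $X$ is the set of feasible flows on these $mN$ arcs. The function $\Phi$ is a sum of convex functions of the individual flows, each with Lipschitz constant at most $C\log(1/\delta)$.

Call a point of $X$ a \emph{lattice point} if its flows differ from those of $x^0$ by multiples of $\delta^5$. Any feasible flow decomposes into at most $2mN$ paths and cycles. We round their values down to multiples of $\delta^5$ and send the remaining supply along the time arcs. This produces a lattice point and changes $\Phi$ by at most $C(mN)^2\delta^5\log(1/\delta)\le\delta^4/2$. Hence, it suffices to minimize over lattice points up to an error of $\delta^4/2$.

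Given a lattice point, let $\varphi_k(t)$ be the change in the cost of the arc $k$ when its flow increases by $t\delta^5$. Here, $t$ ranges over the integers allowed by the capacities. Let $\tilde\varphi_k$ be the piecewise linear interpolant of $\varphi_k$ at $0,\pm1,\pm2,\pm4,\dots$ and at the two ends of this range. For every integer $t$ in the range,
\begin{equation}\label{dyadic}
\varphi_k(t)\le\tilde\varphi_k(t),\qquad\tilde\varphi_k(t/2)\le\varphi_k(t)/2.
\end{equation}
The first inequality follows from convexity. For the second, let $t\ge1$ and choose a node $b\in[t/2,t]$. Because both functions are convex and vanish at $0$, we have $\tilde\varphi_k(t/2)/(t/2)\le\varphi_k(b)/b\le\varphi_k(t)/t$. The case $t\le-1$ is symmetric.

The minimization of $\sum_k\tilde\varphi_k$ over real circulations is a minimum-cost flow problem with one arc for each linear piece and integer capacities. We round the costs per unit of the original flow to multiples of $\delta^5$, which changes the objective by at most $CmN\delta^5$. Then, we move to the lattice point given by an integral optimum. Half of the displacement to the best lattice point is a feasible circulation. Thus, by \eqref{dyadic}, the excess of $\Phi$ over its lattice minimum is halved, up to an error of $CmN\delta^5$. At $x^0$, this excess is at most $CmN\log(1/\delta)$. Hence, $O(\log(1/\delta))$ repetitions suffice.
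\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(i)]
We iterate \eqref{iter} from $x^0$, where $D(x^*,x^0)\le Cd\log(1/\delta)$. By Proposition \ref{P5}, after $C\log^2(1/\delta)$ iterations, we reach $\tilde x=(\tilde\theta,\tilde w)$ with $D(x^*,\tilde x)\le Cd\delta\log(1/\delta)$. By \eqref{equiv},
\[
\tau\max_n\|\tilde\theta_n-\theta^*_n\|_1\le\sum_k\omega_k|\tilde x_k-x^*_k|\le Cd\sqrt{\delta\log(1/\delta)}\le\tau\eps
\]
if $c_1$ is small. Proposition \ref{P6} gives the operation count. The output does not depend on the choice of the solution $x^*$, and $\eps$ is arbitrary. Hence, $\theta^*$ is unique.
\end{proof}

\section{Degenerate problems}\label{S4}

In this section, $H$ satisfies Assumption \ref{A1} and is degenerate, and all constants depend only on $H$. We first find two regimes in which the rates respond very differently to incentives. Then, we use them to build a game that solves a given linear program.

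\subsection{Flexible and rigid edges}

\begin{pro}\label{P7}
Let $\xi>0$ be small, and set $\eta=\xi^3$. There exist $s_0,s_1\in[-C,C]$ and $\sigma\in[\xi^5,\xi]$ such that $r_0=\rho(s_0)\ge\xi^C$, $r_1=\rho(s_1)\ge1/C$, and
\begin{equation}\label{regimes}
\rho(s_0+\xi\eta)\ge(1+\sigma)r_0,\qquad\rho(s_1+\eta)-\rho(s_1-\eta)\le\xi\sigma.
\end{equation}
\end{pro}

\begin{proof}
First, suppose that $\rho$ vanishes somewhere, and let $s_*$ be its largest zero. To the right of $s_*$, $\rho$ agrees with an analytic function that has a zero of finite order. Hence, $\rho(s_*+t)\ge t^C$ and $(\log\rho)'(s_*+t)\ge1/(2t)$ for small $t>0$. The first inequality in \eqref{regimes} then holds with $s_0=s_*+\eta$ and $\sigma=\xi/4$. For $s_1=s_*+1$, the left-hand side of the second inequality is at most $C\xi^3\le\xi\sigma$.

Now, suppose that $\rho>0$. Since $\rho$ is not constant, we can fix $s_0$ with $\rho'(s_0)>0$. The first inequality holds with $\sigma=c\xi^4$. Let $s_*$ be a point at which a one-sided derivative of $\rho$ vanishes, and take $s_1=s_*\pm\eta$ on the corresponding side. The left-hand side of the second inequality is at most $C\eta^2=C\xi^6\le\xi\sigma$.
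\end{proof}

\subsection{Construction of the game}

Let $(\mathbf A,\mathbf b)$ be a linear program, and split $\mathbf A=\mathbf A^+-\mathbf A^-$ into its positive and negative parts. For $y=(z,z')\in\Rr^q$, where $q=2p$, consider the constraints
\[
\mathbf A^+z+\mathbf A^-z'\le\mathbf b+\mathbf A^-\one,\qquad z+z'=\one,\qquad 0\le z\le\one.
\]
We divide them by $k+2$ and add one unconstrained row so that each column sums to one. They take the form $(Qy)_i\in Y_i$, where $Q\ge0$ has unit column sums and $O(n_0)$ non-zero entries, and the $Y_i$ are closed intervals. There is a solution $y^\circ\in[0,1]^q$. Thus, we may shrink $Y_i$ so that $Y_i\subset[0,(Q\one)_i]$.

It suffices to find $y\in\Rr^q$ with
\begin{equation}\label{goal}
\sum_i\dist\big((Qy)_i,Y_i\big)\le\frac{\eps}{3(k+2)}.
\end{equation}
Indeed, each of the three groups of constraints is then violated by at most $\eps/3$ in $\ell^1$. Because the entries of $\mathbf A$ lie in $[-1,1]$, the projection of $z$ onto $[0,1]^p$ is an $\eps$-solution.

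For a small $\xi$ to be chosen later, we take the parameters from Proposition \ref{P7} and set
\[
\beta=c_2\sigma,\qquad\mu=\frac{c_2\sigma r_0}{q},\qquad\zeta=\mu\sigma\xi,
\]
where $c_2$ is a small constant. The states are a reservoir, $o$, the columns, $j$, of $Q$, and its rows, $i$. The weights and the initial distribution are
\[
a_{oj}=\frac{\mu r_1}{r_0},\quad a_{ji}=Q_{ij},\qquad\theta_0^o=1-q\mu,\quad\theta_0^j=\mu,\quad\theta_0^i=0,
\]
and there are no other edges. We introduce the reference values
\[
v^o=s_0+s_1,\qquad v^j=s_1,\qquad v^i=0.
\]
We take $T=1$, $\psi=0$, and, at each state $l$, the constant running cost $f_l=\sum_{l'}a_{ll'}H(v^l-v^{l'})$, with $F_l(x)=f_lx$. The terminal costs are given by $G_o(x)=v^ox$, $G_j(x)=v^jx$, and
\[
G_i(x)=\min_{x'\in\Rr}\Big(\dist(x',Z_i)+\frac{(x-x')^2}{2\zeta}\Big),\qquad Z_i=\mu r_1\big((Q\one)_i+\beta Y_i\big).
\]
The function $G_i$ is convex, non-negative, and $1$-Lipschitz, and its derivative is $\zeta^{-1}$-Lipschitz. It vanishes on $Z_i$, and $G_i\ge\dist(\cdot,Z_i)-\zeta$. Assumption \ref{A2} holds with $B$ depending only on $H$. Moreover, $|s_0|,|s_1|\le2B\le M$.

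\subsection{Analysis of the equilibria}

We treat \eqref{mfg} and \eqref{scheme} together. For the latter, $\int$ stands for $\tau\sum_{n=1}^N$, with $t=n\tau$, and $\theta(1)$ stands for $\theta_N$. By \eqref{parts} with the constant vector $v$, every admissible $x$ satisfies $(\Ee+\Ff)(x)=\theta_0\cdot v+J(x)$, where
\[
J(x)=\int\sum_ja_{oj}\phi(\theta^o,w^{oj};s_0)+\int\sum_{i,j}Q_{ij}\phi(\theta^j,w^{ji};s_1)+\sum_iG_i(\theta^i(1)).
\]
All terms in $J$ are non-negative. By Proposition \ref{P2} and Remark \ref{R2}, every equilibrium minimizes $J$.

\begin{pro}\label{P8}
We have $\min J\le Cn_0\zeta\eta$.
\end{pro}

\begin{proof}
Let $\lambda(t)=t/\!\int t$. Then, $\lambda$ is linear, $\int\lambda=1$, and $0\le\lambda,\lambda'\le2$. We set
\[
\theta^j=\mu(1+\beta y^\circ_j\lambda),\qquad w^{ji}=r_1\theta^j,\qquad
w^{oj}=r_0\big(1+\beta y^\circ_j(\lambda+\lambda'/r_1)\big).
\]
The conservation law holds at every column, and we use it to define $\theta^o$ and $\theta^i$. Then, $1-Cq\mu\le\theta^o\le1$ and
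\[
\theta^i(1)=\mu r_1\big((Q\one)_i+\beta(Qy^\circ)_i\big)\in Z_i.
\]
Hence, the last two terms in $J$ vanish.

If $c_2$ is small, $w^{oj}/\theta^o\in[r_0,(1+\sigma)r_0]$. By \eqref{regimes}, this ratio equals $\rho(s)$ for some $s\in[s_0,s_0+\xi\eta]$. Therefore,
\[
\phi(\theta^o,w^{oj};s_0)=\theta^o\big(\rho(s)(s-s_0)-H(s)+H(s_0)\big)\le(\rho(s)-r_0)(s-s_0)\le\sigma r_0\xi\eta.
\]
Summing over $j$ gives $J\le qr_1\zeta\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(ii)]
Let $(\theta,w)$ correspond to an equilibrium, and let $\bar\theta^j=\int\theta^j$. Testing the maximum in $\ell$ with $s_1\pm\eta$ and using \eqref{regimes}, we obtain
\[
\phi(\theta^j,w^{ji};s_1)\ge\eta\,|w^{ji}-r_1\theta^j|-\eta\xi\sigma\theta^j.
\]
Let $S=\sum_j\bar\theta^j$. Because $\theta^i(1)=\int\sum_jQ_{ij}w^{ji}$, Proposition \ref{P8} gives
\[
\sum_i\Big|\theta^i(1)-r_1\sum_jQ_{ij}\bar\theta^j\Big|\le Cn_0\zeta+\xi\sigma S,
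\qquad\sum_i\dist(\theta^i(1),Z_i)\le Cn_0\zeta.
\]
The columns of $Q$ sum to one and $\sum_i\max Z_i\le2\mu r_1q$. Thus,
\[
r_1S\le2\mu r_1q+Cn_0\zeta+\xi\sigma S.
\]
For small $\xi$, it follows that $S\le Cn_0\mu$ and, hence, $\xi\sigma S\le Cn_0\zeta$. Now, we define
\[
y_j=\frac1\beta\Big(\frac{\bar\theta^j}{\mu}-1\Big).
\]
Then, $r_1\sum_jQ_{ij}\bar\theta^j=\mu r_1((Q\one)_i+\beta(Qy)_i)$, and the preceding estimates yield
\[
\sum_i\dist\big((Qy)_i,Y_i\big)\le\frac{Cn_0\zeta}{\mu r_1\beta}\le Cn_0\xi.
\]
An $\ell^1$-error of $\zeta$ in $\bar\theta$ adds at most $\zeta/(\mu\beta)\le C\xi$ to the left-hand side. Hence, \eqref{goal} holds for $\xi=c\eps/n_0^2$. With this choice, Proposition \ref{P7} gives $\zeta\ge(\eps/n_0)^C$. The construction of the game and the recovery of $z$ take $O(n_0)$ operations.
\end{proof}

\begin{rem}
For $N=T=1$, \eqref{scheme} involves $f_i$ and $g_i$ only through their sum. Therefore, the scheme remains hard if we require constant terminal costs, as in \cite{GS}, and allow steep running couplings.
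\end{rem}

\section{Linearized problems}\label{S5}

Here, we drop Assumptions \ref{A1}--\ref{A2}. In particular, the horizon and the rates are arbitrary. We show that the linear systems in Newton's method have a hidden Laplacian structure.

\subsection{The Newton system}

Let $h(\Delta_iu,\theta^i,i)$ be a Hamiltonian that depends only on $\theta^i$ and on $z=\Delta_iu=(u^j-u^i)_{j:(i,j)\in E}$. It need not be separable. The switching rates are $\alpha^{ij}=\partial h/\partial z^j$. Define $L_n$ by $(L_nv)^i=\tau\sum_j\alpha^{ij}_n(v^i-v^j)$, with the rates evaluated at $(u_n,\theta_n)$. The scheme of \cite{GS} is
\[
u_n^i-u^i_{n+1}=\tau h(\Delta_iu_n,\theta^i_n,i),\qquad u^i_{N+1}=g_i(\theta^i_N),
\]
together with the Kolmogorov equation
\begin{equation}\label{kolm}
(I+L_n^\top)\theta_n=\theta_{n-1}.
\end{equation}

We fix $(u,\theta)$ that satisfies \eqref{kolm}, with $\theta_n>0$ for $n\ge1$. We suppose that, at this point, $h$ is twice differentiable, $g_i$ is differentiable, and $\alpha^{ij},h_\theta,g_i'\ge0$. Let $\Theta_n=\operatorname{diag}(\theta_n)$, and denote the corrections to $u_n$ and $\theta_n$ by $v_n$ and $\Theta_n\eta_n$. We eliminate the correction to $u_{N+1}$ and multiply the linearized Hamilton--Jacobi equation by $-\Theta_n$. For $x=(v,\eta)$, the linearized system becomes
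\begin{equation}\label{newton}
(\Ww+\Pp)x=r.
\end{equation}
Here, $\Ww x=(\Mm^\top\eta,-\Mm v)$ is skew-symmetric, with
\[
(\Mm v)_n=\Theta_n\big((I+L_n)v_n-v_{n+1}\big),\qquad v_{N+1}=0,
\]
and
\[
x'\cdot\Pp x=-\tau\sum_{n,i}\theta^i_n\,\Delta_iv'_n\cdot\big(h_{zz}\Delta_iv_n+\theta^i_n\eta^i_nh_{z\theta}\big)+\sum_n\eta'_n\cdot R_n\eta_n.
\]
The matrix $R_n\ge0$ is diagonal. Its entries are $\tau(\theta^i_n)^2h_\theta$, to which we add $(\theta^i_N)^2g_i'$ for $n=N$.

Define the symmetric matrix $K_n$ by $v\cdot K_nv=\tau\sum_{i,j}\theta^i_n\alpha^{ij}_n(v^i-v^j)^2$. For $\nu>0$, consider the energy seminorm and its dual,
\[
\|x\|^2=\sum_n\big(\nu^{-1}v_n\cdot K_nv_n+\eta_n\cdot R_n\eta_n\big),\qquad\|r\|_*=\sup_{\|x\|\le1}r\cdot x.
\]
If $h_\theta>0$ and the edges with positive rates form a connected graph, the seminorm ignores only the addition of constants to the $v_n$. In that case, $\|r\|_*$ is finite for the right-hand side of Newton's method, whose Kolmogorov component vanishes by \eqref{kolm}.

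\begin{hyp}\label{A3}
There exist $\nu>0$ and $\kappa\ge1$ such that, for all $x$ and $x'$,
\[
x\cdot\Pp x\ge\kappa^{-1}\|x\|^2,\qquad|x'\cdot\Pp x|\le\kappa\|x'\|\,\|x\|.
\]
\end{hyp}

This is a quantitative monotonicity condition, and we give two examples. For
\[
h=f_i(\theta^i)-\sum_ja_{ij}e^{(u^i-u^j)/\nu},
\]
it holds with $\kappa=1$, for all weights and all $\nu$. For the upwind scheme of \cite{ACD} with a quadratic Hamiltonian, viscosity $\nu$, and mesh size $\delta x$, the rates between neighbors are $(\nu+(u^i-u^j)^+)/(\delta x)^2$. If neighboring values of $u_n$ are distinct, a comparison of the coefficients of $(v^i-v^j)^2$ shows that the assumption holds with
\[
\kappa=\max_{n,\,(i,j)\in E}\big(1+\theta^j_n/\theta^i_n+|u^i_n-u^j_n|/\nu\big).
\]

An \emph{Eulerian Laplacian} is a matrix, $\mathbf L$, with non-positive off-diagonal entries and zero row and column sums. Let $U(y)=y\cdot\mathbf Ly$. To solve $\mathbf Ly=\mathbf c$ with accuracy $\delta$ means to find $\tilde y$ with $U(\tilde y-y)\le\delta^2U(y)$. By \cite[Corollary 1.2]{CKK}, if $\mathbf L$ has $K$ non-zero entries, its graph is connected, $\mathbf c\perp\one$, and $0<\delta<1/2$, a randomized algorithm does so, with high probability, in $O(K\log^{O(1)}K\log(1/\delta))$ exact arithmetic operations.

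\begin{teo}\label{T2}
In the preceding setting, suppose that Assumption \ref{A3} holds and that $\|r\|_*<\infty$. Let $\gamma=1+\tau\max_{n,i}\sum_j\alpha^{ij}_n$ and $0<\eps<1/2$. Then, \eqref{newton} has a unique solution, $x$, and we can compute $\tilde x$ with $\|\tilde x-x\|\le\eps\|r\|_*$ in
\[
O\big(\kappa^4\gamma^2\log(\kappa\gamma/\eps)\big)
\]
iterations. Each iteration consists of one product with $\Pp$, $O(mN)$ further operations, and the solution, with accuracy $\eps(2\kappa\gamma)^{-O(1)}$, of one Eulerian Laplacian system with $O(mN)$ non-zero entries.
\end{teo}

Thus, if $\kappa$ and the CFL number, $\gamma-1$, are bounded, and products with $\Pp$ cost $O(mN)$, a Newton step takes nearly-linear time. There is no further dependence on $T$, $\nu$, $\min\theta$, or the strength of the coupling.

\subsection{The doubled graph}

Expanding the squares in $K_n$ and using \eqref{kolm}, we find that $K_n=\Theta_nL_n+L_n^\top\Theta_n+\Theta_n-\Theta_{n-1}$. Hence,
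\begin{equation}\label{khat}
\hat K_n:=K_n+L_n^\top\Theta_nL_n=(I+L_n^\top)\Theta_n(I+L_n)-\Theta_{n-1}.
\end{equation}
By the Cauchy--Schwarz inequality, $K_n\le\hat K_n\le\gamma K_n$ as quadratic forms. Given diagonal matrices $\hat R_n\ge0$, we set $\Qq x=(\hat K_nv_n,\hat R_n\eta_n)$ and $|x|^2=x\cdot\Qq x$. We denote the dual of this seminorm by $|\cdot|_*$.

\begin{pro}\label{P9}
Let $(\Ww+\Qq)x=r$, with $|r|_*<\infty$. By solving one Eulerian Laplacian system with $O(mN)$ non-zero entries with accuracy $\delta$, we obtain $\tilde x$ with $|\tilde x-x|\le4\gamma\delta|r|_*$.
\end{pro}

\begin{proof}
Write $r=(q,p)$, and introduce
\[
b_n=\eta_n+(I+L_n)v_n,\qquad S_n=\Theta_n(\Theta_n+\hat R_n)^{-1},\qquad S_0=0.
\]
For $n\ge1$, the diagonal entries of $S_n$ lie in $(0,1]$. The equation $-(\Mm v)_n+\hat R_n\eta_n=p_n$ is equivalent to
\begin{equation}\label{eta}
\eta_n=S_n\big(b_n-v_{n+1}+\Theta_n^{-1}p_n\big).
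\end{equation}
By \eqref{khat}, the other equation is $(I+L_n^\top)\Theta_nb_n-\Theta_{n-1}(\eta_{n-1}+v_n)=q_n$, with $\eta_0=0$. We substitute \eqref{eta} into the definition of $b_n$ and into this equation. The result is
\begin{equation}\label{double}
\begin{cases}
\Theta_n(I+L_n)v_n-\Theta_n\big(S_nv_{n+1}+(I-S_n)b_n\big)=-S_np_n,\\
(I+L_n^\top)\Theta_nb_n-\Theta_{n-1}\big(S_{n-1}b_{n-1}+(I-S_{n-1})v_n\big)=q_n+S_{n-1}p_{n-1}.
\end{cases}
\end{equation}
The off-diagonal entries of this system are non-positive. By \eqref{kolm} and $L_n\one=0$, all row and column sums vanish, except for the rows of $v_N$ and the columns of $b_N$, whose sums are $S_N\theta_N$. Adding one vertex, we obtain an Eulerian Laplacian. We normalize the unknown at that vertex to zero, and choose the right-hand side there so that the total sum vanishes. The graph is connected because $S_n\theta_n>0$ for $n\ge1$.

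For an Eulerian Laplacian, $2U(y)=\sum_{k\ne l}|\mathbf L_{kl}|(y_k-y_l)^2$. Hence, with $b_{N+1}=0$,
\begin{align*}
2U(v,b)\ge{}&\sum_n(v_n\cdot K_nv_n+b_n\cdot K_nb_n)+\sum_{n,i}\theta^i_n(1-S^i_n)(v^i_n-b^i_n)^2\\
&+\sum_{n,i}\theta^i_nS^i_n\big((v^i_n-v^i_{n+1})^2+(b^i_n-b^i_{n+1})^2\big).
\end{align*}
Since $\hat R_nS_n^2=\Theta_nS_n(I-S_n)$ and $\hat K_n\le\gamma K_n$, it follows that, for all $(v,b)$,
\begin{equation}\label{twobounds}
\big|\big(v,S_n(b_n-v_{n+1})\big)\big|^2\le4\gamma U(v,b),\qquad
\big|\big(b,S_n(b_{n+1}-v_n)\big)\big|^2\le4\gamma U(v,b).
\end{equation}
Testing \eqref{double} with its solution gives $U(v,b)=r\cdot(b,S_n(b_{n+1}-v_n))$. By the second bound in \eqref{twobounds}, $U(v,b)\le4\gamma|r|_*^2$. Given an approximate solution of \eqref{double}, we define $\tilde\eta$ by \eqref{eta}. The first bound, applied to the error, gives $|\tilde x-x|^2\le4\gamma\delta^2U(v,b)\le16\gamma^2\delta^2|r|_*^2$.
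\end{proof}

\begin{rem}
The matrix in \eqref{double} describes a walker who follows the players forward in time on one copy of the graph and backward on the other. When crossing a time step, the walker reverses direction with probability $1-S^i_n$. The monotonicity of the coupling is what makes this number a probability.
\end{rem}

\subsection{Iterative solution}

\begin{proof}[Proof of Theorem \ref{T2}]
If $(\Ww+\Pp)x=0$, Assumption \ref{A3} gives $\|x\|=0$ and then $\Pp x=0$. Thus, $\Ww x=0$, and $x=0$ because $\Mm$ is invertible. The same argument shows that $\Ww+\Qq$ is invertible. By skew-symmetry, $|(\Ww+\Qq)^{-1}r'|\le|r'|_*$ for all $r'$.

Let $\omega=\kappa^3\gamma$. If we multiply $v$ by a positive constant and divide the bilinear form of \eqref{newton} by the same constant, then $\Ww$ and $\kappa$ are unchanged, while $\nu$ and $R_n$ are rescaled. The desired estimate is invariant under this operation. Hence, we may assume that $\nu=\omega$. We choose $\hat R_n=\omega R_n$, so that
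\[
\omega\|y\|^2\le|y|^2\le\omega\gamma\|y\|^2.
\]
By Assumption \ref{A3},
\[
|(\Qq-\Pp)y|_*^2=|y|^2-2y\cdot\Pp y+|\Pp y|_*^2
\le\Big(1-\frac{2}{\kappa\gamma\omega}+\frac{\kappa^2}{\omega^2}\Big)|y|^2\le(1-\lambda)^2|y|^2,
\]
where $\lambda=1/(2\kappa^4\gamma^2)$. Since $(\Ww+\Qq)x=r+(\Qq-\Pp)x$, we have $|x|\le|r|_*/\lambda$.

Starting from $x^0=0$, we use Proposition \ref{P9} to solve approximately
\[
(\Ww+\Qq)x^{k+1}=r+(\Qq-\Pp)x^k.
\]
The errors $e_k=|x^k-x|$ satisfy
\[
e_{k+1}\le(1-\lambda)e_k+4\gamma\delta\big(|r|_*+|x|+e_k\big).
\]
For $\delta=\eps\lambda^2/(32\gamma)$, the right-hand side is at most $(1-\lambda/2)e_k+\eps\lambda|r|_*/4$. Thus, $e_k\le\eps|r|_*$ after $O(\lambda^{-1}\log(1/(\eps\lambda)))$ iterations. Finally, $\|\cdot\|\le|\cdot|$ and $|r|_*\le\|r\|_*$.
\end{proof}

\section{Conclusions}\label{S6}

For monotone finite-state MFGs with bounded data and a piecewise analytic edge Hamiltonian, we have determined when the linear scaling sought in \cite{GS} is attainable at high accuracy, assuming that it is unattainable for linear programming. Local strong convexity reduces the implicit scheme to polylogarithmically many network flow problems, however steep the local couplings are. A single degeneracy allows the game to encode any linear program.

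These results have limits. The algorithm concerns the time-discrete problem, its constant depends on $H$, $B$, and $T$, and we have not tested it numerically. The hard instances use weighted directed graphs and steep couplings, so they do not exclude faster methods on regular grids or for mild couplings. Theorem \ref{T2} bounds the cost of a Newton step, but not the number of steps. Whether Sections \ref{S3} and \ref{S5} can be combined into an almost-linear algorithm that allows steep couplings together with large rates and long horizons remains open.

\end{document}
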